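# A Short Proof of the Convergence of Value and Policy Iteration for Optimal Control to a Terminal Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic infinite horizon control to a terminal set, with nonnegative costs and arbitrary state and control spaces. Bertsekas proved that if terminating policies can approach the optimal cost, then Bellman's equation has a unique solution vanishing on the terminal set, and value and policy iteration converge to it under suitable conditions. We give a short, self-contained proof of these results. All three follow from one upper bound, the optimal cost of terminating by a given deadline, and one elementary lemma that supplies the lower bound.

## I. Introduction

We work in the setting of Bertsekas [2], with the system

$$x_{k+1}=f(x_k,u_k),\qquad u_k\in U(x_k),\qquad k=0,1,\ldots$$

The state space $X$ and the control space $U$ are arbitrary sets, each $U(x)\subset U$ is nonempty, and the stage cost $g(x,u)$ takes values in $[0,\infty]$. A policy is a sequence $\pi=\{\mu_0,\mu_1,\ldots\}$ of functions with $\mu_k(x)\in U(x)$ for all $x$. Its cost and the optimal cost are

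$$J_\pi(x_0)=\sum_{t=0}^\infty g\big(x_t,\mu_t(x_t)\big),\qquad J^*(x)=\inf_\pi J_\pi(x).$$

We write $J_\mu$ for the cost of the stationary policy $\{\mu,\mu,\ldots\}$.

A nonempty terminal set $X_s\subset X$ is given, with

$$g(x,u)=0,\qquad f(x,u)=x,\qquad \forall\ x\in X_s,\ u\in U(x). \tag{1}$$

Let $\mathcal J$ be the set of functions $J:X\to[0,\infty]$ that vanish on $X_s$. By (1), it contains $J^*$ and every $J_\pi$. A policy *terminates from* $x$ if the state sequence that it generates from $x$ enters $X_s$.

**Assumption 1.** Whenever $J^*(x)<\infty$ and $\epsilon>0$, some policy $\pi$ terminates from $x$ and has $J_\pi(x)\le J^*(x)+\epsilon$.

In [2] it is also assumed that $J^*>0$ outside $X_s$. We will not need this.

For $J:X\to[0,\infty]$, define

$$(TJ)(x)=\inf_{u\in U(x)}\big\{g(x,u)+J(f(x,u))\big\},$$

$$(T_\mu J)(x)=g(x,\mu(x))+J\big(f(x,\mu(x))\big).$$

Inequalities and limits of functions are pointwise. Both mappings are monotone, and $TJ\le T_\mu J$. Bellman's equation is $J=TJ$. Value iteration (VI) generates $T^kJ_0$ from an initial function $J_0$. Policy iteration (PI) starts from any stationary policy $\mu^0$ and selects $\mu^{k+1}$ so that

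$$T_{\mu^{k+1}}J_{\mu^k}=TJ_{\mu^k}. \tag{2}$$

As in [2], statements about PI presuppose that these selections can be made.

The following are the three main results of [2], with the same numbering.

**Proposition 1 (Uniqueness of Solution of Bellman's Equation).** Under Assumption 1, the equation $J=TJ$ has exactly one solution in $\mathcal J$, namely $J^*$.

**Proposition 2 (Convergence of VI).** Under Assumption 1:

(a) $T^kJ_0\to J^*$ for every $J_0\in\mathcal J$ with $J_0\ge J^*$.

(b) Let $Z_k=T^k0$ be the VI iterates of the zero function. Suppose that $U$ is a metric space and that

$$U_k(x,\lambda)=\big\{u\in U(x)\mid g(x,u)+Z_k(f(x,u))\le\lambda\big\}$$

is compact for all $x\in X$, real $\lambda$, and $k\ge0$. Then $T^kJ_0\to J^*$ for every $J_0\in\mathcal J$.

**Proposition 3 (Convergence of PI).** Under Assumption 1, every sequence of policies satisfying (2) has $J_{\mu^k}\downarrow J^*$.

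Our contribution is a simpler proof. The set $\mathcal J$ has a largest element, equal to $0$ on $X_s$ and $\infty$ elsewhere. *Assumption 1 is just the statement that VI converges to $J^*$ from this element.* By monotonicity, this one VI sequence lies above every solution of Bellman's equation in $\mathcal J$, every VI sequence in $\mathcal J$, and every PI sequence. Only lower bounds and the policy improvement inequality remain, and one lemma serves for both.

Section II reviews the earlier proofs and the origin of the ideas used here. Section III contains the whole proof. Section IV compares it with that of [2] and extends it to optimistic PI and minimax control.

## II. Background

The proof in [2] starts from the theory of nonnegative cost dynamic programming, which goes back to Strauch [14]. It quotes from that theory the equation for $J_\mu$, the fact that $J^*$ is the smallest nonnegative solution of Bellman's equation, and the convergence of VI from zero under compactness. The last result is due to Bertsekas [1] and Schäl [13]; see also [5, Ch. 5]. Propositions 1 and 2(a) are then proved by two limiting arguments along terminating trajectories. Proposition 3 is proved by showing that the limit of the PI costs solves Bellman's equation.

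Bertsekas later placed these results within two broader theories, based on regular policies [3] and on perturbations of the stage cost [4]. Both quote the same classical results. The paper [4] also identifies the optimal cost over terminating policies as the largest solution of Bellman's equation in $\mathcal J$.

The tools that we use are familiar. Lemma 1 below is the deterministic case of the classical minimality property. Its proof is the usual selection of nearly minimizing controls, with a strict inequality in place of a summable sequence of errors. The compactness step is a shortened form of the classical one. Optimal costs with a deadline for reaching the target occur in Bellman's shortest path algorithm [6], in the moving horizon approximations of Keerthi and Gilbert [10], and in the adaptive dynamic programming method of Wang et al. [15]. The largest element of $\mathcal J$ is itself mentioned in [2], as a possible starting point for optimistic PI. Kamihigashi [9] studies the deterministic Bellman operator on an order interval under transversality conditions.

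The comparison of PI with VI is also known, and appears in [12, Ch. 6] for discounted problems. Heydari [8, Th. 4] proves it for undiscounted control from an admissible initial policy. Granzotto et al. [7, Th. 2] give a related error bound under stability and detectability assumptions. Peng, Stachurski, and Yang [11, Prop. 2.3] use the comparison, as we do, to deduce convergence of PI from that of VI. They require every policy operator to have a globally attracting fixed point and every function to admit a greedy policy, neither of which is assumed here.

None of these results is invoked below. The only outside fact that we need is that a decreasing sequence of nonempty compact sets in a metric space has a common point.

## III. Proofs of the Main Results

A *path from* $x$ is a sequence $(x_0,u_0,x_1,u_1,\ldots)$ with $x_0=x$, $u_t\in U(x_t)$, and $x_{t+1}=f(x_t,u_t)$. Its cost is $\sum_t g(x_t,u_t)$. Every path is generated by some policy, since we may set $\mu_t(x_t)=u_t$ separately for each $t$. Hence $J^*(x)$ is the infimum of the costs of the paths from $x$. With the convention $\inf\emptyset=\infty$, define

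$$R_k(x)=\inf\big\{\text{costs of the paths from $x$ with } x_k\in X_s\big\}.$$

A path from $x$ consists of a control $u\in U(x)$ followed by a path from $f(x,u)$. Minimizing first over the latter and then over $u$ gives

$$J^*=TJ^*,\qquad R_{k+1}=TR_k. \tag{3}$$

Since $R_0$ is $0$ on $X_s$ and $\infty$ elsewhere, every $J\in\mathcal J$ satisfies $J\le R_0$. Therefore

$$T^kJ\le T^kR_0=R_k,\qquad \forall\ J\in\mathcal J. \tag{4}$$

By (1), $R_k$ decreases to the infimum of the costs of the terminating paths. As $R_k\ge J^*$, Assumption 1 says exactly that

$$R_k\downarrow J^*. \tag{5}$$

**Lemma 1.** If $J:X\to[0,\infty]$ satisfies $TJ\le J$, then $J^*\le J$.

*Proof:* Take a state $x_0$ and a real number $c>J(x_0)$. We build a path from $x_0$ such that, for all $k$, the cost $s_k$ of its first $k$ stages satisfies

$$s_k+J(x_k)<c.$$

This holds for $k=0$. If it holds for $k$, then $s_k+(TJ)(x_k)<c$, so by the definition of $T$ some $u_k\in U(x_k)$ makes it hold for $k+1$. Since $J\ge0$, the resulting path costs at most $c$. Thus $J^*(x_0)\le c$ for every real $c>J(x_0)$. ∎

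Neither (3) nor the lemma uses Assumption 1. We may therefore apply them to the problem in which $\mu(x)$ is the only control at $x$, where $T$ and $J^*$ become $T_\mu$ and $J_\mu$. This gives

$$J_\mu=T_\mu J_\mu,\qquad\text{and}\qquad T_\mu J\le J\ \Rightarrow\ J_\mu\le J. \tag{6}$$

**Proof of Prop. 1:** By (3), $J^*$ is a solution. If $J\in\mathcal J$ is any solution, then Lemma 1, (4), and (5) give

$$J^*\le J=T^kJ\le R_k\downarrow J^*.\qquad ∎$$

**Proof of Prop. 2:** (a) By (3)–(5),

$$J^*=T^kJ^*\le T^kJ_0\le R_k\downarrow J^*.$$

(b) Since $Z_0=0\le Z_1$, the sequence $Z_k$ increases to a limit $Z$. We have $Z_k\le T^kJ_0\le R_k\downarrow J^*$, so it suffices to show that $J^*\le Z$. By Lemma 1, this will follow from $TZ\le Z$.

Take a state $x$ and a real $\lambda>Z(x)$. The compact sets $U_k(x,\lambda)$ decrease with $k$, and they are nonempty because $(TZ_k)(x)=Z_{k+1}(x)<\lambda$. A common point $u$ satisfies $g(x,u)+Z(f(x,u))\le\lambda$. Thus $(TZ)(x)\le\lambda$ for every real $\lambda>Z(x)$, as required. ∎

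**Proof of Prop. 3:** Write $\mu=\mu^k$ and $\nu=\mu^{k+1}$. By (2) and (6),

$$T_\nu J_\mu=TJ_\mu\le T_\mu J_\mu=J_\mu,$$

so $J_\nu\le J_\mu$ by (6). Applying $T_\nu$ to this inequality gives $J_\nu\le TJ_\mu$. Thus the PI costs are nonincreasing, and by induction, (4), and (5),

$$J^*\le J_{\mu^k}\le T^kJ_{\mu^0}\le R_k\downarrow J^*.\qquad ∎$$

## IV. Discussion, Special Cases, and Extensions

### A. Comparison with the Earlier Proof

The table shows what has become of each step of [2].

| Step in [2] | Treatment here |
|---|---|
| Equations for $J^*$ and $J_\mu$ (quoted) | Splitting off the first stage |
| Minimality of $J^*$ (quoted) | Lemma 1 |
| Convergence of VI from zero (quoted) | One intersection of compact sets |
| Two limiting arguments along terminating trajectories | Replaced by (4) and (5) |
| Auxiliary VI sequence starting from $\max\{J_0,J^*\}$ | Not needed |
| Auxiliary sequence of partial costs for policy improvement | Lemma 1 again |
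| Proof that the limit of PI solves Bellman's equation | Not needed |

Adding the known comparison of PI with VI to the proof of [2] would remove only the last step. In Section III, the lemma is the only place where partial sums of costs are estimated, and the three propositions are proved independently of one another. The proof also yields the bound $J^*\le J_{\mu^k}\le R_k$, which does not depend on the initial policy or on how ties are broken.

Assumption 1 cannot be weakened, as is also clear from [4]. Let $J^+=\lim_kR_k$ be the optimal cost over terminating paths. It belongs to $\mathcal J$, and splitting off the first stage gives $J^+=TJ^+$. The conclusion of Prop. 1 therefore forces $J^+=J^*$, which is Assumption 1.

### B. Optimistic PI

In this variant, each policy is evaluated by a finite number $m_k\ge1$ of iterations:

$$T_{\mu^k}J_k=TJ_k,\qquad J_{k+1}=T_{\mu^k}^{m_k}J_k. \tag{7}$$

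The next result is Prop. 6 of [2].

**Proposition 4 (Convergence of Optimistic PI).** Under Assumption 1, if $J_0\in\mathcal J$ and $TJ_0\le J_0$, then the iterates (7) satisfy $J_k\downarrow J^*$.

*Proof:* If $TJ_k\le J_k$, then $T_{\mu^k}^mJ_k$ is nonincreasing in $m$, so

$$TJ_{k+1}\le T_{\mu^k}J_{k+1}\le J_{k+1}\le TJ_k\le J_k.$$

By induction, this chain holds for all $k$. Lemma 1, (4), and (5) now give $J^*\le J_k\le T^kJ_0\le R_k\downarrow J^*$. ∎

### C. Minimax Control

Now let $f$ and $g\ge0$ depend also on a disturbance $w$ in a nonempty set $W$, with (1) holding for every $w$. Let $J_\pi(x)$ be the supremum of the total cost over all disturbance sequences. In the definitions of $T$, $T_\mu$, and $U_k(x,\lambda)$, replace each expression $g(x,u)+J(f(x,u))$ by

$$\sup_{w\in W}\big\{g(x,u,w)+J(f(x,u,w))\big\}.$$

A policy terminates from $x$ if there is a $k$ such that $x_k\in X_s$ for all disturbance sequences. The following extension is stated in [2, Sec. IV-C], with an indication of how the proofs are to be adapted.

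**Proposition 5 (Minimax Control).** With these definitions, Props. 1–4 remain true.

*Proof:* We check the facts on which their proofs rest.

Let $R_k(x)$ be the infimum of $J_\pi(x)$ over the policies that guarantee $x_k\in X_s$ from $x$. Then (5) holds as before. For such a policy and $J\in\mathcal J$, we have

$$(T^kJ)(x)\le (T_{\mu_0}\cdots T_{\mu_{k-1}}J)(x)=J_\pi(x),$$

which gives $T^kJ\le R_k$.

For Lemma 1 we use the classical argument. Given $TJ\le J$ and $\epsilon>0$, choose $\mu_t$ with $T_{\mu_t}J\le J+\epsilon2^{-t-1}$. Along every disturbance sequence, induction gives $s_k+J(x_k)\le J(x_0)+\epsilon$. Hence $J^*\le J+\epsilon$.

Next, every policy satisfies $J_\pi=T_{\mu_0}J_{\{\mu_1,\mu_2,\ldots\}}\ge TJ^*$, so $TJ^*\le J^*$. By monotonicity the lemma applies to $TJ^*$, and gives $J^*\le TJ^*$. Thus $J^*=TJ^*$, and (6) follows as before.

Finally, the limit in the proof of Prop. 2(b) is increasing, so it commutes with the supremum over $w$. The proofs of Props. 1–4 now apply unchanged. ∎

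In this setting it matters that we omit the last step in the table. That step passes a *decreasing* limit through the one-stage expression, and the interchange can fail when $W$ is infinite.

**Example 1 (Failure of the Interchange of Limit and Supremum).** Let $X=\{s,a,0,1,2,\ldots\}$, $X_s=\{s\}$, and $W=\{0,1,2,\ldots\}$. The control *stop* leads to $s$, at cost 1 from $a$ and from $0$, and at cost 2 from each $n\ge1$. The control *go* is free and is available at $a$ and at each $n\ge1$. It leads from $a$ to $w$ and from $n$ to $n-1$. Then $J^*=1$ outside $X_s$, and Assumption 1 holds.

Start PI from the policy that always stops, and break ties in favor of stopping. Then $J_{\mu^k}(n)$ equals 1 for $n\le k$ and 2 for $n>k$. For the control *go* at $a$, we obtain

$$\lim_{k\to\infty}\,\sup_{w}J_{\mu^k}(w)=2,\qquad \sup_w\,\lim_{k\to\infty}J_{\mu^k}(w)=1.$$

The interchange fails, although $J_{\mu^k}\downarrow J^*$, as Prop. 5 guarantees.

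## V. Concluding Remarks

We have derived the main results of [2] from the definitions, with no added hypotheses. The termination assumption enters once, to show that VI converges from the largest function vanishing on the terminal set. Nonnegativity of the cost gives the lower bound and policy improvement through a single lemma. No continuity along decreasing sequences is required, so the same argument covers minimax control with an arbitrary disturbance set.
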